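# Henig Proper Efficiency in Convexlike Vector Optimization: Exact Lexicographic Scalarization without Interiority Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Günther, Khazayel and Tammer described, by linear scalarization, the Henig properly efficient solutions (defined via intrinsic cores) of cone-convexlike problems in real linear spaces. They assumed that the ordering cone $K$ is relatively solid and that an interiority condition holds at every such solution. We give an exact description without either assumption. Let $K$ be any convex cone that is not a linear subspace. The properly efficient solutions of a $K$-convexlike problem are precisely those obtained by lexicographically minimizing functionals that vanish on $K$, followed by one functional that is positive on $K\setminus(-K)$. If $K-K$ has finite codimension $m$, then $m+1$ functionals suffice, and this number is optimal whenever a functional of the last kind exists. We also determine the convex outcome sets for which one functional suffices for every cone. Finally, for algebraically closed, relatively solid, convex cones and upper images, we determine the cones for which one functional always suffices up to closure in the convex core topology.

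**Keywords** Vector optimization · Intrinsic core · Henig proper efficiency · Weak efficiency · Lexicographic scalarization · Minimal face

**Mathematics Subject Classification** 90C29 · 90C48 · 52A05 · 06F20

## 1 Introduction

Many ordering cones in vector optimization have an empty algebraic interior. Examples are the natural cones of the spaces $\ell^p$, $1\le p<\infty$, and the cones that encode equality constraints. This has led to solution concepts based on the intrinsic core (see Adán and Novo [1], Khazayel et al. [14], and Zhou, Yang and Peng [21]).

Let $X$ and $E$ be real linear spaces, let $\Omega\subseteq X$ be nonempty, and let $f:X\to E$. We minimize $f$ over $\Omega$ w.r.t. a convex cone $K\subseteq E$ that differs from its lineality space $\ell(K):=K\cap(-K)$. Günther, Khazayel and Tammer [8] extended the proper efficiency of Henig [11] by admitting dilating cones that have only a nonempty intrinsic core. We write $\operatorname{PEff}(\Omega\mid f,K)$ for the resulting solution set. Let $K^{\&}$ be the set of linear functionals that are positive on $K\setminus\ell(K)$, and put

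$$\operatorname{Scal}(\Omega\mid f,K):=\bigcup_{x'\in K^{\&}}\operatorname{argmin}_{x\in\Omega}(x'\circ f)(x).$$

Their main theorem [8, Th. 5.5] states that

$$\operatorname{PEff}(\Omega\mid f,K)=\operatorname{Scal}(\Omega\mid f,K)\tag{1}$$

if $K$ is relatively solid, the upper image $f[\Omega]+K$ is convex, and every properly efficient $\bar x$ satisfies

$$f(\bar x)+\operatorname{icor}K\subseteq\operatorname{icor}(f[\Omega]+K).\tag{2}$$

An analogue for weak efficiency is [8, Th. 5.2], and the same framework is used for duality in [9]. Without (2), equality (1) can fail [8, Ex. 5.3].

Condition (2) is restrictive. Suppose that $E$ is finite-dimensional, $f[\Omega]$ is compact and convex, and $K^{\&}\ne\emptyset$. Then (2) fails at some properly efficient solution unless all outcomes lie in a single translate of $K-K$ (Remark 3.1).

Our main result, Theorem 4.1, needs neither (2) nor relative solidness. If $f[\Omega]+K$ is convex, then

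$$\operatorname{PEff}(\Omega\mid f,K)=\bigcup_{u}\ \bigcup_{x'\in K^{\&}}\{x\in\Omega\mid f(x)\in\operatorname{lexmin}_{(u,x')}f[\Omega]\},\tag{3}$$

where $u$ runs through the lexicographic families (Sect. 2.3) of functionals vanishing on $K$. In the setting of [8], condition (2) allows $u$ to be empty, so their theorem is a special case. Three further results show how far (3) can be simplified.

- If $K-K$ has finite codimension $m$, then $m+1$ functionals suffice. When $K^{\&}\neq\emptyset$, this bound is attained by a compact, convex outcome set, while in infinite codimension not even well-ordered families suffice (Corollary 4.3).
- For convex $f[\Omega]$, equality (1) holds for all cones exactly when every cone of feasible directions of $f[\Omega]$ is the sum of a subspace and a finitely generated cone (Theorem 5.1).
- Let $K$ be algebraically closed and relatively solid but not solid, with $K^{\&}\ne\emptyset$. Then (1) holds up to closure, for all convex, algebraically closed, relatively solid upper images, exactly when $(K-K)/\ell(K)$ is finite-dimensional (Theorem 5.2). Density theorems for this solution concept were proposed as future work in [8, Sec. 6].

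Lexicographic descriptions of *efficient* solutions are known. See Martínez-Legaz [16] and Che et al. [4] for finite dimensions, and Gorokhovik [6] for general linear spaces. Formula (3) singles out the properly efficient solutions, and its number of levels is governed by the codimension of $K-K$ rather than by the dimension of $E$. The idea of replacing a qualification condition by restriction to a minimal face is the facial reduction of Borwein and Wolkowicz [3]. Scott [20] recently studied its geometry in general linear spaces. We also use the lexicographic description of faces due to Martínez-Legaz [17] and Gorokhovik [7]. Theorem 5.1 builds on the finite-dimensional characterizations of polyhedral cones by Mirkil [18] and Klee [15].

Section 2 collects the tools. Section 3 reduces proper efficiency to the sections of $f[\Omega]$ parallel to $K-K$. Formula (3) and its optimality are proved in Sect. 4. Section 5 treats scalarization by one functional, and Sect. 6 contains concluding remarks.

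## 2 Preliminaries in Real Linear Spaces

For a real linear space $Y$, we denote by $Y'$ its algebraic dual and by $\tau_c$ its finest locally convex topology, the convex core topology. All elements of $Y'$ are $\tau_c$-continuous. We put $\mathbb R_+:=[0,\infty)$ and $\mathbb P:=(0,\infty)$. Cones contain the origin.

### 2.1 Convex Sets and Their Faces

Let $A\subseteq Y$ be convex and $y\in A$. The cone of feasible directions at $y$ is

$$T_A(y):=\mathbb R_+\cdot(A-y).$$

The point $y$ belongs to the core $\operatorname{cor}A$ if $T_A(y)=Y$, and to the intrinsic core $\operatorname{icor}A$ if $T_A(y)$ is a linear subspace. The set $A$ is solid if $\operatorname{cor}A\neq\emptyset$, and relatively solid if $\operatorname{icor}A\neq\emptyset$. It is algebraically closed if it meets every line in a closed set. In that case all its finite-dimensional sections are closed.

The smallest face of $A$ containing $y$ is

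$$F_A(y):=A\cap\bigl(y+\ell(T_A(y))\bigr).$$

We have $F_A(y)=A$ if and only if $y\in\operatorname{icor}A$, and then $[y,a)\subseteq\operatorname{icor}A$ for all $a\in A$ (see Díaz Millán and Roshchina [5]).

We need one separation theorem and one extension theorem.

**Proposition 2.1** (see [8, Prop. 2.1]) *Let $A_1,A_2\subseteq Y$ be nonempty and convex, with $A_1$ solid and $A_2\cap\operatorname{cor}A_1=\emptyset$. Then there are $\varphi\in Y'$ and $\alpha\in\mathbb R$ such that $\varphi(a_1)<\alpha\le\varphi(a_2)$ for all $a_1\in\operatorname{cor}A_1$ and $a_2\in A_2$.*

**Proposition 2.2** (M. Riesz [19]) *Let $W$ be a real linear space, $L\subseteq W$ a subspace, and $T\subseteq W$ a convex cone with $W=T+L$. Every $\varphi\in L'$ that is nonnegative on $T\cap L$ has a linear extension to $W$ that is nonnegative on $T$.*

### 2.2 Convex Cones

Our standing assumption on ordering cones is

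$$K\subseteq E\text{ is a convex cone and }K\ne\ell(K).\tag{4}$$

We write

$$Q:=K\setminus\ell(K),\qquad L:=K-K,\qquad Z:=E/L,$$

and denote the quotient map by $\pi:E\to Z$. Further,

$$K^+:=\{x'\in E'\mid x'\ge0\text{ on }K\},\qquad K^{\&}:=\{x'\in E'\mid x'>0\text{ on }Q\}.$$

By [8, Sec. 2.3], the set $Q$ is convex, and

$$\mathbb P\cdot Q=Q=Q+K,\quad L=Q-Q,\quad K+\operatorname{icor}K=\operatorname{icor}K\subseteq Q,\quad K^{\&}\subseteq K^+.$$

Whether $x'$ belongs to $K^{\&}$ depends only on $x'|_L$. The space $\ell(K^+)$ consists of the functionals vanishing on $L$, and we identify it with $Z'$.

### 2.3 Lexicographic Families

Let $I$ be a totally ordered set, possibly empty. A family $u=(u_i)_{i\in I}$ in $Y'$ is *lexicographic* if, for each $y\in Y$, the set $\{i\in I\mid u_i(y)\ne0\}$ is empty or has a least element. This element is called the *leading index* of $y$. Such families underlie the step-linear functions of [6].

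We write $y\succ_u0$ if $y$ has a leading index $i$ and $u_i(y)>0$. We write $y\succeq_u0$ if $y\succ_u0$ or all $u_i$ vanish at $y$. For $A\subseteq Y$, put

$$\operatorname{lexmin}_uA:=\{y\in A\mid \forall a\in A:\ a-y\succeq_u0\}.$$

We say that $u$ *exposes* this set. If $y$ belongs to it, then it consists of all $a\in A$ with $u_i(a-y)=0$ for every $i$. The empty family exposes $A$ itself. For $x'\in Y'$, the lexicographic family $(u,x')$ is obtained by appending $x'$ as a last member.

The next lemma is known [7, 17]. We recall a proof, based on the Archimedean classes used by Hausner and Wendel [10].

**Lemma 2.1** *Let $A\subseteq Y$ be convex and $y\in A$.*

1° *If $u$ is a lexicographic family and $y\in\operatorname{lexmin}_uA$, then $F_A(y)\subseteq\operatorname{lexmin}_uA$.*

2° *Some lexicographic family exposes $F_A(y)$. If $\operatorname{aff}A$ has finite dimension $m$, at most $m$ members are needed.*

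*Proof* Put $T:=T_A(y)$.

1° Every $t\in T$ satisfies $t\succeq_u0$. Hence all $u_i$ vanish on $\ell(T)$.

2° Let $V:=(T-T)/\ell(T)$, and extend the quotient map to a linear map $\rho:Y\to V$. By Zorn's lemma, the pointed cone $\rho[T]$ lies in a maximal pointed convex cone $C$. If neither $z$ nor $-z$ were in $C$, then $C+\mathbb R_+z$ would be a larger pointed cone. Thus $C$ induces a total order $\le$ on $V$.

For $e>0$, define

$$V_e:=\{z\in V\mid\exists t>0:\ -te\le z\le te\},\qquad v_e(z):=\inf\{t\in\mathbb R\mid z\le te\}\quad(z\in V_e).$$

The subspaces $V_e$ form a chain. The function $v_e$ is sublinear and, by totality, odd, so it is linear. For $z>0$, we have $v_e(z)>0$ if $V_z=V_e$, and $v_e(z)=0$ if $V_z\subsetneq V_e$.

Choose one $e$ for each member of the chain, extend $v_e$ linearly to $V$, and order the indices by decreasing $V_e$. This gives a lexicographic family $v$ with $z\succ_v0$ for all $z>0$. Hence $(v_e\circ\rho)$ exposes $F_A(y)$. If $\dim V\le m$, the chain has at most $m$ members. □

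## 3 Henig-type Proper Efficiency and Sections of the Outcome Set

We consider the problem

$$f(x)\to\min\text{ w.r.t. }K,\qquad x\in\Omega,\tag{P}$$

where $K$ satisfies (4). The following solution concepts are those of [8, Defs. 3.1, 3.2, 4.2].

**Definition 3.1** A point $\bar x\in\Omega$ is

- *efficient* if $f[\Omega]\cap(f(\bar x)-Q)=\emptyset$;
- *weakly efficient* if $f[\Omega]\cap(f(\bar x)-\operatorname{icor}K)=\emptyset$;
- *(Henig) properly efficient* if it is efficient w.r.t. some convex cone $C\ne\ell(C)$ with $Q\subseteq\operatorname{icor}C$.

The corresponding solution sets are $\operatorname{Eff}(\Omega\mid f,K)$, $\operatorname{WEff}(\Omega\mid f,K)$ and $\operatorname{PEff}(\Omega\mid f,K)$.

One always has $\operatorname{Scal}\subseteq\operatorname{PEff}\subseteq\operatorname{Eff}\subseteq\operatorname{WEff}$ (see [8]). The function $f$ is *$K$-convexlike* on $\Omega$ if $f[\Omega]+K$ is convex. In this case $f[\Omega]+Q=(f[\Omega]+K)+Q$ is convex as well.

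The order compares two outcomes only if they have the same image in $Z$. We therefore introduce

$$g:=\pi\circ f,\qquad G:=g[\Omega],\qquad\Omega_p:=\{x\in\Omega\mid g(x)=p\}\quad(p\in G).$$

A dilating cone may be much larger than $L$. Nevertheless, only the section $\Omega_p$ matters for proper efficiency.

**Lemma 3.1** *Let $K$ satisfy (4), let $\bar x\in\Omega$, and put $p:=g(\bar x)$.*

1° *If $\bar x$ minimizes $x'\circ f$ on $\Omega_p$ for some $x'\in K^{\&}$, then $\bar x\in\operatorname{PEff}(\Omega\mid f,K)$.*

2° *If $f[\Omega_p]+Q$ is convex, the converse holds.*

*Proof* 1° For $C:=\{y\in L\mid x'(y)\ge0\}$, we have

$$Q\subseteq\{y\in L\mid x'(y)>0\}=\operatorname{icor}C=C\setminus\ell(C).$$

If $x\in\Omega$ and $f(\bar x)-f(x)\in C\setminus\ell(C)$, then $x\in\Omega_p$ and $x'(f(x))<x'(f(\bar x))$, which is impossible. So $\bar x$ is efficient w.r.t. $C$.

2° Let $\bar x$ be efficient w.r.t. a cone $C$ as in Definition 3.1. Consider the convex subsets

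$$U:=L\cap\operatorname{icor}C,\qquad N:=f[\Omega_p]+Q-f(\bar x)$$

of $L$. Both contain $Q$. Since $L=Q-Q\subseteq C-C$, the set $U$ equals its core in $L$.

Moreover, $N\cap(-U)=\emptyset$. Otherwise, some $x\in\Omega$ would satisfy

$$f(\bar x)-f(x)\in Q+U\subseteq\operatorname{icor}C\subseteq C\setminus\ell(C).$$

Proposition 2.1 gives $\varphi\in L'$ and $\alpha\in\mathbb R$ with $\varphi(-c)<\alpha\le\varphi(y)$ for all $c\in U$ and $y\in N$. Fix $k\in Q$. Taking $c=y=tk$ and letting $t\downarrow0$ yields $\alpha=0$. Thus $\varphi>0$ on $Q$, and

$$\varphi(f(x)+tk-f(\bar x))\ge0\qquad(x\in\Omega_p,\ t>0).$$

Letting $t\downarrow0$, we see that any linear extension of $\varphi$ to $E$ has the required properties. □

The next lemma explains the geometric meaning of (2).

**Lemma 3.2** *Let $K$ be relatively solid and satisfy (4), and let $f$ be $K$-convexlike on $\Omega$. A point $\bar x\in\Omega$ satisfies (2) if and only if $g(\bar x)\in\operatorname{icor}G$.*

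*Proof* Let $k\in\operatorname{icor}K$ and $T:=T_{f[\Omega]+K}(f(\bar x)+k)$. The convex cone $T$ contains $T_K(k)=L$, and $\pi[T]=T_G(g(\bar x))$. Hence $T=\pi^{-1}[T_G(g(\bar x))]$. So $T$ is a subspace if and only if $T_G(g(\bar x))$ is one. □

**Remark 3.1** Let $E$ be finite-dimensional, $f[\Omega]$ compact, $f$ $K$-convexlike on $\Omega$, and $x'\in K^{\&}$. If $G$ is not a singleton, it contains a point $p\notin\operatorname{icor}G$. By compactness, $x'\circ f$ has a minimizer on $\Omega_p$. This point is properly efficient by Lemma 3.1 and violates (2) by Lemma 3.2. For such problems, [8, Th. 5.5 (2°, 3°)] therefore applies only if $f[\Omega]$ lies in a translate of $L$. Since $K$ is solid in $L$, this is the classical situation (see Jahn [13, Ch. 5]).

## 4 Scalarization Results

### 4.1 Exact Representation of the Solution Sets

The following theorem is our main result.

**Theorem 4.1** *Let $K$ satisfy (4), and let $f[\Omega]+Q$ be convex (e.g., let $f$ be $K$-convexlike on $\Omega$). Take $\bar x\in\Omega$, put $p:=g(\bar x)$, and let $u$ be any lexicographic family in $\ell(K^+)=Z'$ that exposes $F_G(p)$. The following statements are equivalent:*

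1° $\bar x\in\operatorname{PEff}(\Omega\mid f,K)$.

2° *For some $x'\in K^{\&}$, the point $\bar x$ minimizes $x'\circ f$ on $\{x\in\Omega\mid g(x)\in F_G(p)\}$.*

3° *For some $x'\in K^{\&}$, we have $f(\bar x)\in\operatorname{lexmin}_{(u,x')}f[\Omega]$.*

*Moreover, (3) holds, the first union being taken over all lexicographic families in $\ell(K^+)$. If $\dim\operatorname{aff}G\le m<\infty$, in particular if $L$ has codimension $m$, then families $u$ with at most $m$ members suffice.*

*Proof* Put $M:=f[\Omega]+Q$ and $\bar y:=f(\bar x)$. The sets $G=\pi[M]$ and $f[\Omega_p]+Q=M\cap\pi^{-1}(p)$ are convex.

1° ⇒ 2°. By Lemma 3.1, $\bar x$ minimizes $z'\circ f$ on $\Omega_p$ for some $z'\in K^{\&}$. Define

$$T:=\mathbb R_+\cdot(M-\bar y),\qquad W:=\pi^{-1}[\ell(T_G(p))].$$

Then $T$ is a convex cone with $\pi[T]=T_G(p)$, and $W$ is a subspace containing $L$. Each nonzero element of $T\cap L$ is a positive multiple of $f(x)+k-\bar y$ with $x\in\Omega_p$ and $k\in Q$. Hence $z'\ge0$ on $T\cap L$.

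Given $y\in W$, there is $t\in T$ with $\pi(t)=\pi(y)$. Then $t\in T\cap W$ and $y-t\in L$. Thus

$$W=(T\cap W)+L.$$

By Proposition 2.2, $z'|_L$ has a linear extension to $W$ that is nonnegative on $T\cap W$. Extend it further to $x'\in E'$. As $x'|_L=z'|_L$, we have $x'\in K^{\&}$.

Let $x\in\Omega$ with $g(x)\in F_G(p)$, and let $k\in Q$. Then $f(x)+\lambda k-\bar y\in T\cap W$ for all $\lambda>0$. Letting $\lambda\downarrow0$ gives $x'(f(x))\ge x'(\bar y)$.

2° ⇒ 3°. Let $x\in\Omega$. If $g(x)\notin F_G(p)$, then $g(x)-p\succ_u0$. If $g(x)\in F_G(p)$, then all members of $u$ vanish at $g(x)-p$, and $x'(f(x)-\bar y)\ge0$. In both cases $f(x)-\bar y\succeq_{(u,x')}0$.

3° ⇒ 1°. For $x\in\Omega_p$, all members of $u$ vanish at $f(x)-\bar y\in L$. Hence $x'(f(x))\ge x'(\bar y)$, and Lemma 3.1 (1°) applies.

The last argument works for every lexicographic family in $\ell(K^+)$, which proves "$\supseteq$" in (3). The opposite inclusion and the bound $m$ follow from 1° ⇒ 3° and Lemma 2.1 (2°). □

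If $p\in\operatorname{icor}G$, then $F_G(p)=G$, and we obtain the following consequence.

**Corollary 4.1** *Let $K$ satisfy (4), and let $f[\Omega]+Q$ be convex. Every $\bar x\in\operatorname{PEff}(\Omega\mid f,K)$ with $g(\bar x)\in\operatorname{icor}G$ belongs to $\operatorname{Scal}(\Omega\mid f,K)$. In particular, (1) holds if $K-K=E$.*

Weak efficiency is covered as well.

**Corollary 4.2** *Let $K$ be relatively solid and satisfy (4), and let $f[\Omega]+\operatorname{icor}K$ be convex (e.g., let $f$ be $K$-convexlike on $\Omega$). Then all conclusions of Theorem 4.1 hold with $\operatorname{WEff}$ in place of $\operatorname{PEff}$ and $K^+\setminus\ell(K^+)$ in place of $K^{\&}$.*

*Proof* Put $K_0:=(\operatorname{icor}K)\cup\{0\}$. By [8, Lems. 2.4, 3.4, 4.4 (5°)], this is a pointed convex cone with

$$K_0-K_0=L,\qquad K_0^{\&}=K^+\setminus\ell(K^+),\qquad\operatorname{PEff}(\Omega\mid f,K_0)=\operatorname{WEff}(\Omega\mid f,K).$$

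Apply Theorem 4.1 to $K_0$. □

**Remark 4.1** In view of Lemma 3.2, Corollary 4.1 extends [8, Th. 5.5 (1°, 2°)] to cones that need not be relatively solid. Likewise, Corollary 4.2 contains [8, Th. 5.2 (3°, 4°)]. The functionals in $\ell(K^+)$ cause the gap between the necessary condition [8, Th. 5.2 (1°)] and the sufficient condition [8, Th. 5.1 (1°)] for weak efficiency. In Corollary 4.2 they form the first stage, and the gap disappears.

**Example 4.1** In [8, Ex. 5.3], $\Omega$ is the Euclidean unit ball of $\mathbb R^3$, $f$ is the identity, and $K=\mathbb R_+\times\{0\}\times\mathbb R_+$. Here $G$ can be identified with $[-1,1]$. The two properly efficient points $(0,\pm1,0)$ that are not in $\operatorname{Scal}(\Omega\mid f,K)$ lie over its endpoints. They appear in (3) with the one-member families $u(y)=\mp y_2$.

**Example 4.2** The cone $K=\ell^2_+\times\{0\}$ in $\ell^2\times\mathbb R^m$ has an empty intrinsic core, so [8, Th. 5.5] does not apply. Since $L$ has codimension $m$, Theorem 4.1 describes each properly efficient solution of a $K$-convexlike problem by at most $m+1$ functionals.

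### 4.2 Optimality of the Representation

Theorem 4.1 allows any first stage that exposes $F_G(p)$. We now show that, in the worst case, no other first stage works. The lower bound also covers families that do not have the special form $(u,x')$.

Call a lexicographic family $w=(w_j)_{j\in J}$ in $E'$ a *certificate* for $\bar x$ if

$$k\succ_w0\ \text{ for all }k\in Q\qquad\text{and}\qquad f(\bar x)\in\operatorname{lexmin}_wf[\Omega].$$

Fix a linear map $s:Z\to E$ with $\pi\circ s=\operatorname{id}_Z$. In this subsection, $X=E$ and $f=\operatorname{id}$.

**Theorem 4.2** *Let $K$ satisfy (4), with $K^{\&}\ne\emptyset$. Let $G\subseteq Z$ be any convex set and $p\in G$. There is a convex set $\Omega\subseteq E$ with $\pi[\Omega]=G$ such that $\bar x:=s(p)$ is properly efficient and:*

1° *For every certificate $(w_j)_{j\in J}$ for $\bar x$, there is $j_0\in J$ such that $(w_j\circ s)_{j<j_0}$ exposes $F_G(p)$.*

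2° *If $(u,x')$ is a certificate for $\bar x$ with $u$ in $\ell(K^+)$, then $u$ exposes $F_G(p)$.*

*If $G$ is finite-dimensional and compact, $\Omega$ can be chosen finite-dimensional and compact.*

*Proof* Fix $k\in Q$, write $F:=F_G(p)$, and put

$$\Omega^0:=s[F]\cup\bigl(s[G\setminus F]-\mathbb R_+k\bigr).$$

This set is convex because $F$ is a face of $G$. We shall use only the following properties, which $\Omega=\Omega^0$ clearly has:

$$s[G]\subseteq\Omega\subseteq\Omega^0,\tag{5}$$

$$s(q-p)-\lambda k\in T_\Omega(\bar x)\quad\text{for each }q\in G\setminus F\text{ and all large }\lambda.\tag{6}$$

If $G$ is finite-dimensional and compact, fix a norm on $\operatorname{span}G$, and let $d(q)$ be the distance from $q-p$ to $\ell(T_G(p))$. In this case we take the compact set

$$\Omega:=\operatorname{conv}\Bigl(s[G]\cup\{s(q)-\sqrt{d(q)}\,k\mid q\in G\}\Bigr).$$

A point $q\in G$ satisfies $d(q)=0$ exactly when $q\in F$, so (5) holds. For $t\in(0,1]$, we have $d(p+t(q-p))=t\,d(q)$, and therefore

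$$s(q-p)-\sqrt{d(q)/t}\;k\in T_\Omega(\bar x).$$

This gives (6).

By (5), $\Omega_p=\{\bar x\}$. Since $K^{\&}\neq\emptyset$, Lemma 3.1 shows that $\bar x$ is properly efficient.

Let $w$ be a certificate, let $j_0$ be the leading index of $k$, and put $v:=(w_j\circ s)_{j<j_0}$. This is a lexicographic family in $Z'$. For $q\in G$, (5) gives $s(q-p)\succeq_w0$, hence $q-p\succeq_v0$. Thus $p\in\operatorname{lexmin}_vG$, and Lemma 2.1 yields $F\subseteq\operatorname{lexmin}_vG$.

Suppose that $q\in(\operatorname{lexmin}_vG)\setminus F$. Then every $w_j$ with $j<j_0$ vanishes at $s(q-p)-\lambda k$, while $w_{j_0}$ is negative there for large $\lambda$. This contradicts (6), because $t\succeq_w0$ for all $t\in T_\Omega(\bar x)$. So 1° holds.

If $w=(u,x')$ is as in 2°, then $j_0$ is the last index and $v=u$. □

**Corollary 4.3** *Let $K$ satisfy (4), with $K^{\&}\ne\emptyset$.*

1° *If $L$ has finite codimension $m$, some finite-dimensional, compact, convex set has a properly efficient point all of whose certificates have at least $m+1$ members.*

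2° *Let $I$ be a totally ordered set of cardinality at most $\dim Z$. Some convex set has a properly efficient point such that the index set of every certificate contains an order-isomorphic copy of $I$. In particular, if $L$ has infinite codimension, then (3) cannot be restricted to well-ordered families.*

*Proof* We begin with 2°. Choose linearly independent vectors $(e_i)_{i\in I}$ in $Z$. Let $G$ consist of $0$ and all finite linear combinations of them whose first nonzero coefficient is positive. This is a pointed convex cone, so $F_G(0)=\{0\}$. Apply Theorem 4.2 with $p=0$.

If $v$ exposes $\{0\}$, then $z\succ_v0$ for all nonzero $z\in T_G(0)$. For $i<i'$, this applies to $e_i$, $e_{i'}$ and $e_i-\lambda e_{i'}$ for every $\lambda>0$. Hence the leading index of $e_i$ strictly precedes that of $e_{i'}$. Thus $I$ embeds into $\{j\in J\mid j<j_0\}$. For the last claim of 2°, let $I$ be the set of negative integers.

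Statement 1° is trivial for $m=0$. For $m\ge1$, take $I=\{1,\dots,m\}$ and replace the cone above by its compact, convex subset

$$G:=D_1+\dots+D_{m-1}+[0,e_m],\qquad D_i:=\{ae_i+be_{i+1}\mid(a-1)^2+b^2\le1\}.$$

Again $F_G(0)=\{0\}$, and $T_G(0)$ contains all $e_i$ and all $e_i-\lambda e_{i+1}$. The same argument produces $m$ distinct indices below $j_0$. □

**Remark 4.2** If $p\notin\operatorname{icor}G$, the empty family does not expose $F_G(p)$. The point $\bar x$ of Theorem 4.2 then lies outside $\operatorname{Scal}(\Omega\mid f,K)$. So, for $K^{\&}\ne\emptyset$, the condition $p\in\operatorname{icor}G$ in Corollary 4.1 is the weakest sufficient condition that depends only on $K$, $G$ and $p$. For such $K$, equality (1) holds for all $K$-convexlike problems if and only if $K-K=E$.

## 5 Scalarization by a Single Functional

### 5.1 Exact Scalarization for All Ordering Cones

We now fix the outcome set and let the cone vary. The following finite-dimensional fact is essentially contained in the work of Mirkil [18] and Klee [15]. We include a proof.

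**Lemma 5.1** *Let $C$ be a convex cone in a finite-dimensional space $V$. If $C+\mathbb Rt$ is closed for every $t\in C$, then $C$ is polyhedral.*

*Proof* We use induction on $\dim V$ and may assume $C\ne\{0\}$. Taking $t=0$ shows that $C$ is closed.

Let $t\in C\setminus\{0\}$. For $c\in C$, we have $C+\mathbb Rt+\mathbb Rc=C+\mathbb R(t+c)$. So the image of $C$ in $V/\mathbb Rt$ satisfies the hypothesis, and $C_t:=C+\mathbb Rt=T_C(t)$ is polyhedral.

Choose generators $d_1,\dots,d_r$ of $C_t$ with $t+d_i\in C$. The set $\operatorname{conv}\{0,d_1,\dots,d_r\}$ is a neighborhood of $0$ in $C_t$. Since $t+C_t=C_t$, the cones $C$ and $C_t$ coincide on an open neighborhood of $t$.

Finitely many such neighborhoods, belonging to $t_1,\dots,t_n$, cover the intersection of $C$ with a unit sphere. Put $D:=\bigcap_jC_{t_j}\supseteq C$. Then $C\setminus\{0\}$ is open and closed in $D\setminus\{0\}$. If $D$ is a line, $C$ is a ray or a line. Otherwise $D\setminus\{0\}$ is connected, and $C=D$. □

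**Theorem 5.1** *Let $f[\Omega]$ be convex, let $\bar x\in\Omega$, and put $T:=T_{f[\Omega]}(f(\bar x))$. The following statements are equivalent:*

1° *For every $K$ satisfying (4), $\bar x\in\operatorname{PEff}(\Omega\mid f,K)$ implies $\bar x\in\operatorname{Scal}(\Omega\mid f,K)$.*

2° *This implication holds for every algebraically closed, relatively solid $K$ satisfying (4).*

3° *$T$ is the sum of a linear subspace and a finitely generated convex cone.*

*Proof* Observe that $\bar x\in\operatorname{Scal}(\Omega\mid f,K)$ means $K^{\&}\cap T^+\ne\emptyset$. The implication 1° ⇒ 2° is trivial.

3° ⇒ 1°. Let $\bar x$ be properly efficient. Lemma 3.1 gives $x'\in K^{\&}$ that is nonnegative on $T\cap L$. Fix $k\in Q$ and put $N:=L\cap\ker x'$. Then $-k\notin T+N$.

The cone $T+N$ is finitely generated modulo a subspace. Farkas' lemma, applied in the quotient by that subspace, yields $z'\in(T+N)^+$ with $z'(k)>0$. Since $z'$ vanishes on $N$, its restriction to $L$ is a positive multiple of $x'|_L$. Hence $z'\in K^{\&}\cap T^+$.

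2° ⇒ 3°. We proceed in three steps.

*Step 1: For each $t\in T$, the cone $T+\mathbb Rt$ is an intersection of half-spaces $\{x'\ge0\}$.*

Let $z\notin T+\mathbb Rt$ and $K:=\mathbb Rt-\mathbb R_+z$. This cone is algebraically closed and satisfies (4), with $Q=\operatorname{icor}K=\mathbb Rt-\mathbb Pz$. Since $T\cap(-Q)=\emptyset$, the choice $C=K$ shows that $\bar x$ is properly efficient. By 2°, there is $x'\in K^{\&}\cap T^+$. It satisfies $x'(t)=0$ and $x'(z)<0$, as required.

*Step 2: The space $(T-T)/\ell(T)$ is finite-dimensional.*

Otherwise, there are $t_0,t_1,\ldots\in T$ that are linearly independent modulo $\ell(T)$. Put $V_n:=\operatorname{span}\{t_0,\dots,t_n\}$ and $V_\infty:=\bigcup_nV_n$.

If $0\ne y\in T\cap V_n$, then $-y\notin T$. By Step 1 with $t=0$, some element of $T^+$ is positive at $y$, and $T\cap V_n$ is closed. By compactness of the unit sphere of $V_n$, a finite sum $w_n\in T^+$ of such functionals is positive on $(T\cap V_n)\setminus\{0\}$.

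Scale $w_n$ so that $w_n(t_j)\le2^{-n}$ for $j\le n$. Then $w:=\sum_nw_n$ converges pointwise on $V_\infty$ and is positive on $(T\cap V_\infty)\setminus\{0\}$. Now rescale the $t_n$ so that $w(t_n)=1$.

Put $e_n:=t_0-t_n$ for $n\ge1$. Using finite sums, define the Bishop–Phelps-type cone

$$K:=\Bigl\{\sum_n\alpha_ne_n\ \Big|\ \sum_n|\alpha_n|\le\sum_nn\alpha_n\Bigr\}.$$

It is convex, pointed and algebraically closed, and $e_2$ belongs to its core in $\operatorname{span}\{e_n\mid n\ge1\}$. Thus $K$ is relatively solid and $L$ equals this span. Any functional with $e_n\mapsto n$ belongs to $K^{\&}$.

Since $L\subseteq\ker w$, we have $T\cap L=\{0\}$. So $f$ is constant on $\Omega_{g(\bar x)}$, and $\bar x$ is properly efficient by Lemma 3.1. By 2°, there is $x'\in K^{\&}\cap T^+$. For $n\ge3$, we have $e_n-\frac{n-1}3e_2\in K$, whence

$$\tfrac{n-1}{3}\,x'(e_2)\le x'(e_n)\le x'(t_0).$$

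As $x'(e_2)>0$, this is impossible for large $n$.

*Step 3: Conclusion.*

Write $T-T=\ell(T)\oplus V$ with $\dim V<\infty$, and put $C:=T\cap V$. Then $T=\ell(T)+C$. For $t\in C$, the cone $C+\mathbb Rt=(T+\mathbb Rt)\cap V$ is closed by Step 1. By Lemma 5.1, $C$ is finitely generated. □

**Corollary 5.1** *Let $f[\Omega]$ be convex and compact in some Hausdorff locally convex topology on $E$. Then (1) holds for every $K$ satisfying (4) if and only if $f[\Omega]$ is the convex hull of finitely many points.*

*Proof* Sufficiency follows from Theorem 5.1. For necessity, put $A:=f[\Omega]$. By the Krein–Milman theorem, $A$ has an extreme point. The cone of feasible directions there is pointed, hence finitely generated by Theorem 5.1. So $A$ is finite-dimensional, and all cones $T_A(y)$ are finitely generated.

As in the proof of Lemma 5.1, each $y\in A$ has an open neighborhood on which $A$ coincides with $y+T_A(y)$. This neighborhood contains no extreme point other than possibly $y$. By compactness, $A$ has finitely many extreme points. □

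**Remark 5.1** For finite-dimensional closed cones $T$, the link between polyhedrality and the extension of positive functionals is due to Mirkil [18]. For the extension problem in a topological setting, see Hustad [12]. In Theorem 5.1, neither closedness nor finite dimensionality of $T$ is assumed.

### 5.2 Scalarization up to Closure

In the spirit of Arrow, Barankin and Blackwell [2], one may weaken (1) to

$$\operatorname{cl}_{\tau_c}\bigl(f[\operatorname{PEff}(\Omega\mid f,K)]+\ell(K)\bigr)=\operatorname{cl}_{\tau_c}\bigl(f[\operatorname{Scal}(\Omega\mid f,K)]+\ell(K)\bigr).\tag{7}$$

The summand $\ell(K)$ identifies outcomes that are equivalent in the preorder.

**Theorem 5.2** *Let $K$ be algebraically closed, relatively solid and satisfy (4). The following statements are equivalent:*

1° *Equality (7) holds for every problem (P) for which $f[\Omega]+K$ is convex, algebraically closed and relatively solid.*

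2° *$K$ is solid, or $K^{\&}=\emptyset$, or $L/\ell(K)$ is finite-dimensional.*

*Proof* 2° ⇒ 1°. If $K$ is solid, Corollary 4.1 gives (1). If $K^{\&}=\emptyset$, both solution sets are empty by Theorem 4.1.

In the remaining case, write $L=\ell(K)\oplus V$, and fix a norm on the finite-dimensional space $V$. The cone $K_V:=K\cap V$ is closed and pointed, and $Q=\ell(K)+(K_V\setminus\{0\})$. As in Henig [11], choose decreasing closed, pointed, convex cones $D_n\subseteq V$ with

$$K_V\setminus\{0\}\subseteq\operatorname{int}D_n,\qquad\bigcap_nD_n=K_V.$$

One may take the cones generated by small closed neighborhoods of a compact base of $K_V$.

Let $\bar x$ be properly efficient. After a translation, $f(\bar x)=0$. Put $M:=f[\Omega]+K$ and choose $y_0\in\operatorname{icor}M$, so that $\pi(y_0)\in\operatorname{icor}G$. For $t\in[0,1]$, define

$$M_t:=\{v\in V\mid ty_0+v\in M\}.$$

These convex sets contain $0$, and $\{(t,v)\mid v\in M_t\}$ is closed in $[0,1]\times V$. Efficiency of $\bar x$ gives $M_0\cap(-K_V)=\{0\}$.

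The closed, convex sets $B_n:=M_{1/n}\cap(-D_n)$ contain $0$, and their diameters tend to $0$. Otherwise, infinitely many of them would contain points of one fixed positive norm. A cluster point of these would be a nonzero element of $M_0\cap(-K_V)$.

For large $n$, choose a linear functional that is positive on $D_n\setminus\{0\}$, and let $v_n$ minimize it on the compact set $B_n$. Then $v_n\to0$ and

$$M_{1/n}\cap(v_n-D_n)=\{v_n\}.\tag{8}$$

Write $y_0/n+v_n=f(x_n)+l_n+k_n$ with $x_n\in\Omega$, $l_n\in\ell(K)$ and $k_n\in K_V$. Since $v_n-k_n\in M_{1/n}$, (8) forces $k_n=0$.

As $M+\ell(K)=M$, (8) also shows that $x_n$ is efficient w.r.t. $\ell(K)+D_n$. This cone is not a subspace, and its intrinsic core contains $Q$. So $x_n$ is properly efficient. Moreover, $g(x_n)=\pi(y_0)/n\in\operatorname{icor}G$, and Corollary 4.1 gives $x_n\in\operatorname{Scal}(\Omega\mid f,K)$.

Finally, $f(x_n)+l_n=y_0/n+v_n$ converges to $f(\bar x)$ in a finite-dimensional subspace, hence in $\tau_c$. This proves "$\subseteq$" in (7). The other inclusion always holds.

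1° ⇒ 2°. Suppose that 2° fails. Then $L\neq E$. Choose $e\in E\setminus L$, $k\in\operatorname{icor}K$, and $v_0,v_1,\ldots\in L$ such that $k,v_0,v_1,\dots$ are linearly independent modulo $\ell(K)$. After rescaling the $v_n$, we may assume

$$k\pm8\cdot4^nv_n\in K.\tag{9}$$

Put $t_n:=4^{-n}$. Define $h:[0,1]\to L$ by

$$h(0):=0,\qquad h(t_n):=-2^{-n}k+v_n,$$

and by affine interpolation on each interval $[t_{n+1},t_n]$. The slope on this interval is

$$\sigma_n=-\tfrac23\,2^nk+r_n,\qquad r_n:=\tfrac43\,4^n(v_n-v_{n+1}).$$

By (9), $k/3\pm r_n\in K$. Therefore

$$\sigma_n-\sigma_{n+1}=\tfrac23\,2^nk+r_n-r_{n+1}\in K.$$

For $x'\in K^+$, (9) also gives $|x'(v_n)|\le4^{-n}x'(k)$. It follows that $x'\circ h$ is convex and continuous on $[0,1]$.

Let $X:=\mathbb R$, $\Omega:=[0,1]$, and $f(t):=te+h(t)$ on $\Omega$. Since $K$ is algebraically closed and solid in $L$, it consists of all $y\in L$ with $x'(y)\ge0$ for every $x'\in K^+$. Hence

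$$f[\Omega]+K=\{te+y\mid t\in[0,1],\ y\in L,\ \forall x'\in K^+:\ x'(y)\ge x'(h(t))\}.$$

This set is convex and algebraically closed. It is relatively solid by Lemma 3.2, because $G$ is a segment.

All sets $\Omega_p$ are singletons and $K^{\&}\neq\emptyset$, so $0$ is properly efficient by Lemma 3.1. For each $x'\in K^{\&}$ and large $n$, however,

$$x'(f(t_n))\le4^{-n}x'(e+k)-2^{-n}x'(k)<0=x'(f(0)).$$

Thus $\operatorname{Scal}(\Omega\mid f,K)\subseteq(0,1]$.

Choose $z'\in E'$ that vanishes at $e$, at $k$ and on $\ell(K)$, with $z'(v_n)=1$ for all $n$. Then $z'=1$ on $f[(0,1]]+\ell(K)$, whereas $z'(f(0))=0$. Since $z'$ is $\tau_c$-continuous, (7) fails. □

**Remark 5.2** The approximation inside $V$ is the classical dilating cone argument. Corollary 4.1 is what turns the approximating points into minimizers over all of $\Omega$, even when $E$ is infinite-dimensional. No compactness of $f[\Omega]$ is required.

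## 6 Conclusions

For $K$-convexlike problems in real linear spaces, we described the Henig properly efficient solutions exactly, assuming only that the convex cone $K$ is not a subspace. One first exposes a face of the projection of the outcome set along $K-K$, and then minimizes one functional from $K^{\&}$. The theorem of [8] is the case in which $K$ is relatively solid and this face is the whole projection. For $K^{\&}\ne\emptyset$, the first stage cannot be shortened in general.

We also characterized the convex outcome sets for which the first stage is unnecessary for all cones. For algebraically closed, relatively solid, convex data, we characterized the cones for which it is always unnecessary up to closure.

We have not settled the analogue of Theorem 5.2 for cones that are not algebraically closed or not relatively solid. Another natural question is when the functionals in (3) can be chosen continuous for a given topology on $E$.

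## References

1. Adán, M., Novo, V.: Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness. Eur. J. Oper. Res. **149**, 641–653 (2003)
2. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games, vol. II, pp. 87–91. Princeton University Press, Princeton (1953)
3. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
4. Che, Y.-K., Kim, J., Kojima, F., Ryan, C.T.: Characterizing Pareto optima: sequential utilitarian welfare maximization. arXiv:2008.10819 (2020)
5. Díaz Millán, R., Roshchina, V.: The intrinsic core and minimal faces of convex sets in general vector spaces. arXiv:2107.07730 (2021)
6. Gorokhovik, V.V.: Step-affine functions, halfspaces, and separation of convex sets with applications to convex optimization problems. Proc. Steklov Inst. Math. **313**(Suppl. 1), S83–S99 (2021)
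7. Gorokhovik, V.V.: Characterizations of faces of convex sets in infinite-dimensional vector spaces. arXiv:2506.08742 (2025)
8. Günther, C., Khazayel, B., Tammer, C.: Vector optimization w.r.t. relatively solid convex cones in real linear spaces. J. Optim. Theory Appl. **193**, 408–442 (2022)
9. Günther, C., Khazayel, B., Tammer, C.: Duality assertions in vector optimization w.r.t. relatively solid convex cones in real linear spaces. Technical Report 04/2022, Martin Luther University Halle-Wittenberg (2022)
10. Hausner, M., Wendel, J.G.: Ordered vector spaces. Proc. Am. Math. Soc. **3**, 977–982 (1952)
11. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**, 387–407 (1982)
12. Hustad, O.: Extension of positive linear functionals. Math. Scand. **11**, 63–78 (1962)
13. Jahn, J.: Vector Optimization: Theory, Applications, and Extensions. Springer, Berlin (2011)
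14. Khazayel, B., Farajzadeh, A., Günther, C., Tammer, C.: On the intrinsic core of convex cones in real linear spaces. SIAM J. Optim. **31**, 1276–1298 (2021)
15. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
16. Martínez-Legaz, J.E.: Lexicographical order and duality in multiobjective programming. Eur. J. Oper. Res. **33**, 342–348 (1988)
17. Martínez-Legaz, J.E.: Lexicographical characterization of the faces of convex sets. Acta Math. Vietnam. **22**, 207–211 (1997)
18. Mirkil, H.: New characterizations of polyhedral cones. Can. J. Math. **9**, 1–4 (1957)
19. Riesz, M.: Sur le problème des moments. Troisième note. Ark. Mat. Astron. Fys. **17**(16) (1923)
20. Scott, M.S.: Convexity from order: a theory of faces and generalized separation. arXiv:2609.05775 (2026)
21. Zhou, Z.A., Yang, X.M., Peng, J.W.: Optimality conditions of set-valued optimization problem involving relative algebraic interior in ordered linear spaces. Optimization **63**, 433–446 (2014)
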